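# A ONE-INEQUALITY PROOF OF EXTINCTION AND STABILITY IN STOCHASTIC EXPONENTIAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main result of Cauvin (2023) on stochastic imitation and exponential dynamics, with finitely many actions, Lipschitz coefficients and correlated Brownian noise. For the noise-adjusted payoff field, dominated strategies die out along interior orbits, limits of interior orbits and stochastically stable states are Nash equilibria, and strict equilibria are stochastically asymptotically stable. All of this follows from one pathwise inequality, whose proof uses only Itô's formula and the fact that a bounded martingale has constant mean. The inequality also proves the global half of Cauvin's theorem on variationally aligned sets. We show that the local half is false as printed, and prove it for closed sets under one additional hypothesis.

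## 1 INTRODUCTION

In deterministic evolutionary dynamics, the basic rationality results have a common proof. One writes down a product of powers of the population shares, such as $x_\beta/x_\alpha$, and checks that it decays exponentially in some region. With noise, this argument is usually split in two: a limit theorem shows that the drift wins in the long run, and a separate estimate shows that the orbit does not leave the region in the meantime. This note is devoted to the following question:

*Can a single elementary estimate do both jobs?*

We show that it can for the stochastic exponential dynamics of Cauvin (2023), referred to below as *the thesis*. Its main results are Theorems 4.1.2, 5.1.2 and 5.1.5, which are collected in their most general form in Proposition 6.3.1. We prove that proposition in full. We also treat Theorem 7.3.2 of the thesis, which recasts extinction and stability in terms of sets.

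### 1.1 RELATED WORKS

The thesis follows the method of Mertikopoulos and Viossat (2016) and Bravo and Mertikopoulos (2017). The noise is represented as a time-changed Brownian motion, whose growth is controlled by the law of the iterated logarithm. Confinement is then deduced from the hitting probabilities of a Brownian motion with drift.

The shortest earlier arguments that we know are those of Imhof (2005) and Hofbauer and Imhof (2009), for replicator dynamics with aggregate shocks of constant intensity. They obtain extinction from the law of the iterated logarithm or the strong law of large numbers, and stability from the stochastic Lyapunov method (see Khasminskii, 2012).

Our ingredients are classical. Products of powers are standard in the deterministic theory (Hofbauer and Sigmund, 1998). Taking small powers to absorb the noise goes back to Khasminskii, and is used for population models by Hening and Nguyen (2018). The maximal inequality is that of Ville (1939), applied to exponential martingales as in McKean (1969). Hirota (2026, Remark A.2) uses it to confine discrete-time exponential weights near a strict equilibrium.

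Finally, Cauvin, Legacci and Mertikopoulos (2025) point out a flaw in the initialization domain of a stability proof by Boone and Mertikopoulos (2023), and avoid it for regularized learning by changing the energy functions. The problem that we exhibit in Theorem 7.3.2 of the thesis is of the same kind.

### 1.2 OUTLINE

CHAPTER 2. We recall the model, state the two theorems, and give the counterexample.

CHAPTER 3. We prove the pathwise inequality and deduce both theorems. No result of the thesis is used.

CHAPTER 4. We recover the asymptotic rates of the thesis from the same inequality.

CHAPTER 5. We mention a possible extension.

CONTRIBUTIONS. The simplification is to keep the accumulated drift inside the maximal inequality, with no condition on its sign. Confinement and convergence then hold on the same event, and the rest of the proof is deterministic. The table lists what each approach needs besides Itô's formula.

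| Approach | Extinction and limit points | Stability |
|---|---|---|
| The thesis | time change, iterated logarithm | the same, and hitting probabilities of drifted Brownian motion |
| Imhof; Hofbauer and Imhof | iterated logarithm or strong law | stochastic Lyapunov theorem |
| This note | Lemma 3.1.1 | Lemma 3.1.1 |

The usual proof of the Lyapunov theorem consists of optional stopping, supermartingale convergence, and an identification of the limit. Lemma 3.1.1 needs only the first step, and it replaces the limit theorems of the middle column as well.

### 1.3 NOTATION AND TERMINOLOGY

There are finitely many populations $k$, with disjoint finite action sets $\mathcal A_k$ whose union is $\mathcal A$. The state space is $\mathcal X=\prod_k\Delta(\mathcal A_k)\subset\mathbb R^{\mathcal A}$, and $\mathcal X^\circ$ is its relative interior. Neighborhoods are relative to $\mathcal X$, and convergence to a set means that the distance to it tends to $0$. The basis vectors of $\mathbb R^{\mathcal A}$ are $e_\alpha$, and a mixed strategy $p\in\Delta(\mathcal A_k)$ is extended by zero outside $\mathcal A_k$.

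For $z\in\mathbb R^{\mathcal A}$ we write $x^z=\prod_\alpha x_\alpha^{z_\alpha}$, with $0^0=1$. Given a finite nonempty set $\mathcal Z\subset\mathbb R^{\mathcal A}$, we put

$$\Phi(x)=\max_{z\in\mathcal Z}x^z\qquad\text{on}\qquad \mathcal X_{\mathcal Z}=\{x\in\mathcal X: x_\alpha>0\text{ whenever }z_\alpha<0\text{ for some }z\in\mathcal Z\}.$$

The set $\mathcal X_{\mathcal Z}$ is open in $\mathcal X$ and contains $\mathcal X^\circ$, and $\Phi$ is continuous on it.

## 2 SETTING AND STATEMENTS

This chapter fixes the model and states the results. The proofs of the two theorems are deferred to Chapter 3.

### 2.1 STOCHASTIC EXPONENTIAL DYNAMICS

We consider continuous $\mathcal X$-valued solutions of

$$dX_\alpha=X_\alpha\big[\hat L_\alpha(X)\,dt+dM_\alpha\big],\qquad M_\alpha(t)=\int_0^t\sigma_\alpha(X)^T\,dW_\alpha. \tag{SED}$$

The coefficients are Lipschitz. The $W_\alpha$ are vectors of Brownian motions for a common filtration, with correlation matrices $C(\alpha,\beta)$. Thus $d[M_\alpha,M_\beta]=\Sigma_{\alpha\beta}(X)\,dt$, where $\Sigma_{\alpha\beta}=\sigma_\alpha^TC(\alpha,\beta)\sigma_\beta$. The drift and the noise both preserve the mass of each population; for the drift, this reads $\sum_{\alpha\in\mathcal A_k}x_\alpha\hat L_\alpha(x)=0$. The stochastic imitation dynamics with rates $r_{\alpha\beta}$ are of this form, with $\hat L_\alpha=\sum_{\beta\in\mathcal A_k}x_\beta(r_{\beta\alpha}-r_{\alpha\beta})$.

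The *noise-adjusted field* is $\tilde L_\alpha=\hat L_\alpha-\frac12\Sigma_{\alpha\alpha}$. Since $\tilde L_\alpha\le\hat L_\alpha$, we have

$$\sum_{\alpha\in\mathcal A_k}x_\alpha\tilde L_\alpha(x)\le0\qquad\text{for all }k\text{ and all }x\in\mathcal X. \tag{2.1.1}$$

We write $\mathbb P_x$ when $X(0)=x$. For every $x\in\mathcal X$,

$$X_\alpha(t)=x_\alpha\exp\Big(\int_0^t\tilde L_\alpha(X(u))\,du+M_\alpha(t)\Big), \tag{2.1.2}$$

because, by Itô's formula, the quotient of $X_\alpha$ by the exponential has zero differential. In particular, $\mathcal X^\circ$ and $\mathcal X_{\mathcal Z}$ are invariant. An orbit is *interior* if it starts in $\mathcal X^\circ$.

### 2.2 LONG-RUN BEHAVIOR

A strategy $p\in\Delta(\mathcal A_k)$ is *dominated under $\tilde L$* if some $p'\in\Delta(\mathcal A_k)$ satisfies $\langle\tilde L(x),p-p'\rangle<0$ for all $x\in\mathcal X$. It *becomes extinct* if $\min_{\alpha\in\operatorname{supp}p}X_\alpha(t)\to0$ almost surely.

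A state $x^*$ is a *Nash equilibrium under $\tilde L$* if $\tilde L_\alpha(x^*)\ge\tilde L_\beta(x^*)$ whenever $\alpha,\beta$ belong to the same population and $x^*_\alpha>0$. It is *strict* if these inequalities are strict for $\beta\ne\alpha$, which forces $x^*$ to be a vertex. This is the notion of Section 3.1 of the thesis, and the one used in the proof of its Theorem 5.1.5.

A set $S$ is *stochastically stable* if, for each neighborhood $\mathcal U$ of $S$ and each $\varepsilon>0$, we have $\mathbb P_x(X(t)\in\mathcal U\text{ for all }t)\ge1-\varepsilon$ for all $x$ in some neighborhood of $S$. It is *stochastically asymptotically stable* if this remains true when the requirement $X(t)\to S$ is added to the event.

**Theorem 2.2.1** (Cauvin, 2023, Proposition 6.3.1). *Under* (SED), *the following hold.*

1. *A strategy dominated under $\tilde L$ becomes extinct along every interior orbit.*
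2. *If an interior orbit converges to $x^*\in\mathcal X$ with positive probability, then $x^*$ is a Nash equilibrium under $\tilde L$.*
3. *A stochastically stable state is a Nash equilibrium under $\tilde L$.*
4. *A strict Nash equilibrium under $\tilde L$ is stochastically asymptotically stable. More generally, so is any nonempty face $S=\{x\in\mathcal X:x_\beta=0\text{ for all }\beta\in\mathcal B\}$ such that $\tilde L_\beta<0$ on $S$ for all $\beta\in\mathcal B$.*

*Remark 2.2.2.* The sentence on faces is not part of the original proposition, but it costs nothing to prove. Part 4 allows initial conditions on the boundary of $\mathcal X$.

To return to a game with payoff field $v$, call a field $F$ *monotone* if $v_\beta(x)<v_\alpha(x)$ implies $F_\beta(x)<F_\alpha(x)$ within each population. Following Ritzberger and Weibull (1995), the face $S$ above is *closed under better replies* if, at each point of $S$, each action of $\mathcal B$ earns less than the average payoff of its population.

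**Corollary 2.2.3.** *Suppose that $\hat L$ or $\tilde L$ is monotone. Then the strict Nash equilibria of $v$ are stochastically asymptotically stable. In a normal-form game, so are the faces closed under better replies.*

*Proof.* Let $S$ be the vertex or face in question, and take $x\in S$ and $\beta\in\mathcal A_k\cap\mathcal B$. Then $v_\beta(x)<v_\alpha(x)$ for all $\alpha\in\mathcal A_k\setminus\mathcal B$. For a strict equilibrium this is the definition. In a normal-form game, the payoffs to actions in $\mathcal A_k$ do not depend on the state of population $k$, so we may replace that state by $e_\alpha$ and use closedness. If $F$ is the monotone field, it follows that

$$\tilde L_\beta(x)\le F_\beta(x)<\sum_{\alpha\in\mathcal A_k}x_\alpha F_\alpha(x)\le0,$$

and part 4 applies. □

This contains Corollaries 5.1.7 and 7.3.3(3) of the thesis. For imitation dynamics with monotone rates, $\hat L$ is monotone, so no bound on the noise is needed.

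### 2.3 VARIATIONALLY ALIGNED SETS

As $\log x^z=\langle\log x,z\rangle$, Definition 7.1.1 of the thesis can be written as follows.

**Definition 2.3.1.** A nonempty set $S\subseteq\mathcal X$ is *variationally aligned* with respect to $\tilde L$ if there is a finite nonempty $\mathcal Z\subset\mathbb R^{\mathcal A}$ such that:

(i) $\langle\tilde L(x),z\rangle<0$ for all $z\in\mathcal Z$ and all $x$ in a neighborhood $\mathcal U_a$ of $S$;

(ii) every sequence $x_n\in\mathcal X^\circ$ with $\Phi(x_n)\to0$ converges to $S$.

The alignment is *global* if $\mathcal U_a=\mathcal X$.

Since $\Phi$ is continuous and $\mathcal X^\circ$ is dense, (ii) extends to sequences in $\mathcal X_{\mathcal Z}$.

**Theorem 2.3.2.** *Let $S$ be variationally aligned with respect to $\tilde L$.*

1. *If the alignment is global, every interior orbit of* (SED) *converges to $S$ almost surely.*
2. *If $S$ is closed, then for each neighborhood $\mathcal U$ of $S$ there are $\kappa,\lambda>0$ such that*

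$$\mathbb P_x\big(X(t)\in\mathcal U\text{ for all }t\ge0,\text{ and }X(t)\to S\big)\ge1-\kappa\,\Phi(x)^\lambda\qquad\text{for all }x\in\mathcal X_{\mathcal Z}. \tag{2.3.1}$$

*In particular, a closed $S$ is stochastically asymptotically stable provided that*

(iii) *$S\subseteq\mathcal X_{\mathcal Z}$ and $\Phi=0$ on $S$.*

*Remark 2.3.3.* Part 1 is Theorem 7.3.2(1) of the thesis. Its Theorem 7.3.2(2) asserts stochastic asymptotic stability without (iii). The proof given there covers the initial conditions where $\Phi$ is small, and (2.3.1) is a quantitative form of that conclusion. However, these initial conditions need not fill a neighborhood of $S$, and without (iii) the assertion is false.

**Example 2.3.4** (An aligned face that is not stable). Take one population with three actions, no noise, and the replicator field $\tilde L_\alpha=v_\alpha-\langle v,x\rangle$ for $v(x)=(2,\,0,\,1+3x_3)$. Let $S=\{x_3=0\}$ and $\mathcal Z=\{e_3-e_1\}$. Condition (i) holds on $\{x_3<1/3\}$, because $\tilde L_3-\tilde L_1=3x_3-1$. Condition (ii) holds because $\Phi(x)=x_3/x_1\ge x_3$.

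On the edge $\{x_1=0\}$ we have $\dot x_3=x_3(1-x_3)(1+3x_3)$, so there are orbits that start arbitrarily near $e_2\in S$ and enter $\{x_3>1/3\}$. By continuous dependence on initial conditions, there are also interior ones. None of them leaves this region, since action 3 has the highest payoff there. Thus $S$ is not stable and attracts no neighborhood of itself. ♦

## 3 PROOFS OF THE MAIN RESULTS

All the probabilistic work is done in Section 3.1. The two sections after it argue path by path.

### 3.1 A PATHWISE INEQUALITY

Given a finite nonempty $\mathcal Z\subset\mathbb R^{\mathcal A}$ and $\lambda>0$, set

$$V(x)=\sum_{z\in\mathcal Z}x^{\lambda z},\qquad h(x)=\max_{z\in\mathcal Z}\Big\{\lambda\langle\tilde L(x),z\rangle+\frac{\lambda^2}2z^T\Sigma(x)z\Big\}.$$

Note that $\Phi^\lambda\le V\le|\mathcal Z|\,\Phi^\lambda$, and that $h$ is continuous on $\mathcal X$.

**Lemma 3.1.1.** *Let $x\in\mathcal X_{\mathcal Z}$ and $r>0$. With $\mathbb P_x$-probability at least $1-V(x)/r$,*

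$$V(X(t))<r\exp\Big(\int_0^th(X(u))\,du\Big)\qquad\text{for all }t\ge0. \tag{3.1.1}$$

*Proof.* We may assume $V(x)<r$. Put $\xi_z=\lambda\langle z,M\rangle$, so that $d[\xi_z]=\lambda^2z^T\Sigma(X)z\,dt$, and let

$$N(t)=\sum_{z\in\mathcal Z}x^{\lambda z}\exp\big(\xi_z(t)-\tfrac12[\xi_z]_t\big).$$

By (2.1.2), $V(X(t))\le N(t)\exp\big(\int_0^th(X(u))\,du\big)$. By Itô's formula, $N$ is a continuous local martingale, and $N(0)=V(x)$. Stopped at the first time $\tau$ at which it equals $r$, it takes values in $[0,r]$ and is therefore a martingale. Hence

$$r\,\mathbb P_x(\tau\le t)\le\mathbb E_x[N(t\wedge\tau)]=V(x)\qquad\text{for all }t.$$

So $\mathbb P_x(\tau=\infty)\ge1-V(x)/r$, and (3.1.1) holds when $\tau=\infty$. □

Suppose now that $\langle\tilde L,z\rangle<0$ on a compact set $\mathcal K\subseteq\mathcal X$, for all $z\in\mathcal Z$. Choose $m,s>0$ such that $\langle\tilde L,z\rangle\le-m$ and $z^T\Sigma z\le s^2$ on $\mathcal K$ for all $z\in\mathcal Z$. Then

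$$\lambda=m/s^2\qquad\text{gives}\qquad h\le-c\ \text{ on }\mathcal K,\quad\text{where }c=m^2/(2s^2)>0. \tag{3.1.2}$$

**Corollary 3.1.2.** *For such a set $\mathcal K$ and any initial condition in $\mathcal X_{\mathcal Z}$, almost every path that eventually stays in $\mathcal K$ satisfies $\Phi(X(t))\to0$.*

*Proof.* Take $\lambda$ as in (3.1.2). Letting $r\to\infty$ shows that almost every path satisfies (3.1.1) for some finite $r$. If the path eventually stays in $\mathcal K$, the integral in (3.1.1) tends to $-\infty$. □

### 3.2 PROOF OF THEOREM 2.3.2

*Part 1.* Apply Corollary 3.1.2 with $\mathcal K=\mathcal X$, and then (ii).

*Part 2.* Take a compact neighborhood $\mathcal K\subseteq\mathcal U\cap\mathcal U_a$ of $S$, and choose $\lambda$ and $c$ as in (3.1.2). By (ii), there is $r>0$ such that $\{V<r\}\subseteq\mathcal K$.

Consider a path satisfying (3.1.1). Suppose there were a first time $T$ with $V(X(T))\ge r$. The path would lie in $\mathcal K$ before $T$, so the integral of $h$ up to $T$ would be nonpositive, and (3.1.1) would give $V(X(T))<r$, a contradiction. Hence the path stays in $\mathcal K\subseteq\mathcal U$ forever. Now (3.1.1) gives $V(X(t))<re^{-ct}$, and $X(t)\to S$ by (ii). This proves (2.3.1) with $\kappa=|\mathcal Z|/r$.

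Under (iii), the set $\{\kappa\,\Phi^\lambda<\varepsilon\}$ is a neighborhood of $S$ for each $\varepsilon>0$, which gives the last assertion. □

### 3.3 PROOF OF THEOREM 2.2.1

*Part 1.* Let $p'$ dominate $p$. Corollary 3.1.2, with $\mathcal Z=\{p-p'\}$ and $\mathcal K=\mathcal X$, gives

$$\min_{\alpha\in\operatorname{supp}p}X_\alpha(t)\le X(t)^p\le X(t)^{p-p'}\longrightarrow0\qquad\text{almost surely.}$$

*Parts 2 and 3.* Suppose that $x^*$ is not a Nash equilibrium under $\tilde L$. Then there are actions $\alpha,\beta$ and a compact neighborhood $\mathcal K$ of $x^*$ on which $\tilde L_\alpha<\tilde L_\beta$ and $x_\alpha\ge x^*_\alpha/2>0$. For $\mathcal Z=\{e_\alpha-e_\beta\}$ we have $\Phi(x)=x_\alpha/x_\beta\ge x^*_\alpha/2$ on $\mathcal K\cap\mathcal X^\circ$. By Corollary 3.1.2, an interior orbit therefore has probability zero of eventually staying in $\mathcal K$. This rules out convergence to $x^*$ with positive probability. It also rules out stochastic stability, since every neighborhood of $x^*$ meets $\mathcal X^\circ$.

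*Part 4.* Let $S$ be a face as in the statement. If $\mathcal B$ is empty, then $S=\mathcal X$ and there is nothing to prove. Otherwise take $\mathcal Z=\{e_\beta:\beta\in\mathcal B\}$. Condition (i) holds by continuity of $\tilde L$. The function $\Phi(x)=\max_{\beta\in\mathcal B}x_\beta$ is continuous on the compact set $\mathcal X_{\mathcal Z}=\mathcal X$ and vanishes exactly on $S$, which gives (ii) and (iii). So Theorem 2.3.2 applies.

A strict equilibrium $x^*$ is such a face. Indeed, if population $k$ plays $\alpha$ at $x^*$, then (2.1.1) gives $\tilde L_\beta(x^*)<\tilde L_\alpha(x^*)\le0$ for every other $\beta\in\mathcal A_k$. □

## 4 ASYMPTOTIC RATES

The proofs above use a single value of $\lambda$. Using one value for each dyadic time scale gives the asymptotic rates of the thesis. This is the classical argument for the upper half of the law of the iterated logarithm (see McKean, 1969).

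**Proposition 4.1.** *Let $z\in\mathbb R^{\mathcal A}$, $x\in\mathcal X_{\{z\}}$ and $m,s,\varepsilon>0$. Suppose that $\langle\tilde L,z\rangle\le-m$ and $z^T\Sigma z\le s^2$ on a closed set $\mathcal K\subseteq\mathcal X$. Then $\mathbb P_x$-almost every path that stays in $\mathcal K$ at all times satisfies*

$$X(t)^z\le x^z\exp\Big(-mt+2(1+\varepsilon)s\sqrt{t\log\log t}\Big)\qquad\text{for all large }t.$$

*Remark 4.2.* Taking $z=p-p'$ and $\mathcal K=\mathcal X$ gives the extinction rate in Proposition 4.2.1 of the thesis. Near a strict equilibrium $e_{\alpha^*}$, taking $z=e_\beta-e_{\alpha^*}$ and summing $X_\beta\le X^z$ over $\beta\ne\alpha^*$ gives the rate in its Proposition 5.2.1. We do not revisit its finite-time bounds, which rest on a further assumption on the noise.

*Proof.* We may assume $x^z>0$, since otherwise $X(t)^z$ vanishes identically. For $n\ge2$, put $a_n=(1+\varepsilon)\log n$ and $\lambda_n=s^{-1}\sqrt{2a_n/2^n}$. Apply Lemma 3.1.1 with $\mathcal Z=\{z\}$, $\lambda=\lambda_n$ and $r=e^{a_n}x^{\lambda_nz}$. The probability of failure is at most $n^{-1-\varepsilon}$, which is summable. By the Borel–Cantelli lemma, almost every path staying in $\mathcal K$ satisfies, for all large $n$ and all $t$,

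$$\log\frac{X(t)^z}{x^z}+mt\le\frac{a_n}{\lambda_n}+\frac{\lambda_ns^2t}2.$$

Choose $n$ with $2^{n-1}<t\le2^n$. The right-hand side is then at most $s\sqrt{2a_n2^n}\le2s\sqrt{a_nt}$, and $a_n\le(1+\varepsilon)^2\log\log t$ once $t$ is large. □

## 5 PERSPECTIVES

Section 8.2 of the thesis asks about noise with jumps, and identifies the time change as the obstacle to adapting its proofs. Our argument has no time change, and Ville's inequality holds for all nonnegative right-continuous supermartingales. This suggests adding a jump term to $h$, under an exponential moment condition on the jumps of $\log X_\alpha$. We have not carried out this extension.
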